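# Learning Piecewise Testable and Dot-Depth One Languages from Positive Data: The Size of the Least Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

The smallest $k$-piecewise testable language that contains a sample is the union of the classes of the sample words under Simon's congruence. We determine how large its minimal automaton can be. For $s$ words of total size $n$ over a fixed alphabet of $m\ge2$ letters, the worst case over all $k$ is $\Theta(ns^{m-2})$ states. In particular, it is linear over two letters. We also treat the cascade product with the transducer that lists the segments of length $g$, which yields the languages of dot-depth one. There $m$ is replaced by the cyclomatic number $m^g-m^{g-1}+1$ of the de Bruijn graph. As a consequence, both families can be identified from one example per class, by an algorithm that outputs minimal automata in polynomial time, uniformly in $k$.

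## 1 Introduction

A learner that sees only positive examples is never told that its hypothesis is too large [4]. The safe choice is the smallest language of the target family that contains the sample. Whether this choice is practical depends on the size of its automaton.

A language is *$k$-piecewise testable* ($k$-PWT) if membership depends only on the subwords of length at most $k$ [12]. The smallest such language containing a sample $S$ is therefore a union of classes of Simon's congruence $\equiv_k$, one for each word of $S$.

García and Ruiz [3], improving on [9], identify the $k$-PWT languages in time linear in the sample. Their algorithm, $k$-PWTI, does not output this union. It works with a finer congruence, which also records the order in which subwords first appear, and it converges only when every such order has been shown. A single class can require $2^k$ examples or more (Section 5.1).

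We ask what it costs to forget the order. How many states does the smallest $k$-PWT language containing $S$ need?

The closest earlier work is that of Kim, Han, Ko and Salomaa [7]. They construct automata for the class of *one* word, of polynomial size when the alphabet is fixed. For a sample of $s$ words, the product of their automata gives a bound exponential in $s$. The only other general bound we know is the index of $\equiv_k$, which is $2^{\Theta(k^{m-1}\log k)}$ over $m$ letters [6].

We prove that the answer is polynomial, uniformly in $k$, and we find its exact order. We do so in a setting that joins the two constructions of [3]. To learn locally testable languages, that paper replaces each word by the sequence of its segments of a given length $g$ and then uses subwords of length one. If subwords of any length $k$ are allowed in the second step, one obtains the languages of dot-depth one [11], [13]. Let $n$ be the size of the sample and put $\nu=(m-1)m^{g-1}$. For fixed $m$ and $g$, the worst-case number of states is as follows (Theorem 14).

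| Family | In terms of $n$ and $s$ | In terms of $n$ |
|---|---|---|
| PWT, two letters | $\Theta(n)$ | $\Theta(n)$ |
| PWT, $m$ letters | $\Theta(ns^{m-2})$ | $\Theta(n^{m-1}/\log^{m-2}n)$ |
| Segments of length $g$ | $\Theta(ns^{\nu-1})$ | $\Theta(n^{\nu}/\log^{\nu-1}n)$ |

All three rows follow from a result on walks in a directed graph, in which the exponent is set by the number of independent cycles. Roughly, after reading a walk the automaton has to remember one position in the sample for the last two cycles, and the name of one sample word for each further cycle.

Our basic tools are Simon's side distances [8], [10], [11] and the use of short subwords to locate positions, as in the work of Fleischer and Kufleitner [2]. We claim no novelty for the lemmas of Section 2, nor for the existence of small automata for a single class.

## 2 Definitions and notation

### 2.1 General definitions

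For a word $x$ over an alphabet $\Sigma$, we write $x_i$ for its $i$-th letter, $\alpha(x)$ for its set of letters and $|x|_a$ for the number of occurrences of $a$. The prefixes $x_{<i}$, $x_{\le i}$ and the suffixes $x_{>i}$, $x_{\ge i}$ have the obvious meaning. An *$a$-position* is an $i$ with $x_i=a$. If $a\in\alpha(u)$, then $u^{(a)}$ is the prefix of $u$ that precedes the last $a$.

The *quotient* of a language $L$ by $u$ is $u^{-1}L=\{v:uv\in L\}$. The quotients are the states of the minimal deterministic automaton (DFA) of $L$.

A *sample* is a finite nonempty set $S$ of words. Its *size* is $\sum_{x\in S}(|x|+1)$.

### 2.2 Definitions concerning subwords

We write $w\mid x$ if $w$ is a subword (subsequence) of $x$. Let $\mathrm{Sub}(x)$ be the set of subwords of $x$, and $\mathrm{Sub}_h(x)$ the set of those of length at most $h$. The congruence $x\equiv_h y$ means $\mathrm{Sub}_h(x)=\mathrm{Sub}_h(y)$, and $[x]_h$ is the class of $x$. Note that $wa\mid u$ if and only if $w\mid u^{(a)}$.

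**Definition 1** The *side distances* are
$$r(u,a)=\min\{|w|:w\mid u,\ wa\nmid u\},\qquad \ell(a,v)=\min\{|w|:w\mid v,\ aw\nmid v\}.$$
A word $w$ that attains the minimum is a *witness*.

**Properties:**

1. $uv\equiv_h u$ if and only if $r(u,c)\ge h$ for every $c\in\alpha(v)$.
2. $r(\varepsilon,a)=0$, $r(ua,a)=r(u,a)+1$, and $r(ub,a)=\min\{r(u,a),r(u,b)+1\}$ for $b\ne a$.
3. If $\alpha(z)\subseteq\alpha(y)$, then $y^hz\equiv_h y^h\equiv_h zy^h$. If $|t|<h$, then $[t]_h=\{t\}$.

The first two are in [10, Lemmas 3.6 and 3.8], and their left-right duals hold for $\ell$. The third is immediate.

**Lemma 2** *$uv\equiv_k u'v$ if and only if, for each letter $a$, the words $u$ and $u'$ have the same subwords that end in $a$ and have length at most $k-\ell(a,v)$.*

*Proof.* If $w\mid v$ and $aw\nmid v$, then for all words $p$ and $u$,
$$pa\mid u\iff paw\mid uv.\tag{1}$$
Taking a witness for $w$ proves necessity.

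For sufficiency, write a word of $\mathrm{Sub}_k(uv)$ as $p'w$, where $w$ is its longest suffix that is a subword of $v$. Then $p'\mid u$. If $p'$ ends in $a$, then $|w|\ge\ell(a,v)$, so $p'\mid u'$. Hence $p'w\mid u'v$. The other inclusion is symmetric. ■

**Lemma 3** *Let $zav\equiv_k y$ and $h=k-1-\ell(a,v)\ge0$. Then $y=z'av'$ with $z'\equiv_h z$ and $\ell(a,v')\le\ell(a,v)$.*

*Proof.* Let $w$ be a witness of $\ell(a,v)$. Since $|aw|\le k$, we have $aw\mid y$. Let $av'$ be the shortest suffix of $y$ that contains $aw$, and write $y=z'av'$. Then $w\mid v'$ and $aw\nmid v'$, which gives the inequality. For $|p|\le h$, equation (1) gives
$$p\mid z\iff paw\mid zav\iff paw\mid y\iff p\mid z'.\qquad ■$$

**Definition 4** The *ball of order $d\ge0$* around $z$, denoted $\langle z\rangle_d$, is the class $[z]_d$ together with the number $d$.

The ball $\langle z\rangle_d$ determines the balls of lower order around $z$. Given $v$, it determines $\langle zv\rangle_d$. Given $a\in\alpha(z)$, it determines $\langle z^{(a)}\rangle_{d-1}$, provided $d\ge1$.

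### 2.3 Definitions concerning segments and walks

Graphs are finite and directed, and may have loops and parallel edges. A *walk* is a word over the set $\Sigma$ of edges in which each edge starts where the previous one ends. A graph is *connected* if it is so when directions are ignored. The *cyclomatic number* of a connected graph with vertex set $V$ is $\mu=|\Sigma|-|V|+1$. It cannot increase on passing to a connected subgraph.

Let $A$ have $m\ge2$ letters and let $g\ge1$. As in [3], $\tau_g(x)$ is the sequence of segments of length $g$ of $x\in A^*$. It is a walk in the de Bruijn graph, whose vertices are $A^{g-1}$ and whose edges are $A^g$. This graph is strongly connected and has cyclomatic number $\nu+1$, where $\nu=(m-1)m^{g-1}$.

**Definition 5** Let $k\ge1$. For words of length at least $g-1$, we put $x\approx_{g,k}y$ if they have the same prefix of length $g-1$, the same suffix of length $g-1$, and $\tau_g(x)\equiv_k\tau_g(y)$. A shorter word is equivalent only to itself. We denote by $L_{g,k}(S)$ the union of the classes of the words of $S$.

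Thus $L_{1,k}(S)$ is the smallest $k$-PWT language containing $S$, and $L_{g,1}(S)$ is the smallest $g$-testable one.

## 3 The prefixes of one class

In this section we fix $k\ge1$ and a word $x$ of length $N$ that is *reduced*, that is, a shortest word of $[x]_k$. For $1\le i\le N+1$ and $b\in\Sigma$, put
$$t_b(i)=k-\ell(b,x_{\ge i}),\qquad h_i=\min_b t_b(i),\qquad P_i=\mathrm{Sub}_{h_i}(x_{<i}).$$
Then $t_b(N+1)=k$. For $i\le N$, the dual of Property 2 gives $h_i=t_{x_i}(i)=k-1-\ell(x_i,x_{>i})$ and
$$t_b(i+1)=t_b(i)+1\ \text{ if }b=x_i,\qquad t_b(i+1)\le t_b(i)\ \text{ otherwise.}\tag{2}$$
It follows that
$$h_i+1\ge t_b(j)\ge h_j\quad\text{if $i$ is the last $b$-position before $j$.}\tag{3}$$
If $P_ix_i\subseteq\mathrm{Sub}(x_{<i})$, Lemma 2 would allow us to delete $x_i$. Since $x$ is reduced, this never happens. Hence $h_i\ge0$, and
$$P_i\not\subseteq\mathrm{Sub}(x_{<j})\quad\text{if }j<i\le N\text{ and }x_j=x_i.\tag{4}$$

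**Definition 6** A word $u$ is *live* for $x$ if it is a prefix of a word of $[x]_k$. It has *passed* the position $i\le N$ if $P_ix_i\subseteq\mathrm{Sub}(u)$. The position $N+1$ is never passed. The *front* of $u$ is the least position that it has not passed.

If $f<j$ and $h_f<h_j$, then $P_fx_f\subseteq P_j$. Therefore
$$f<j,\quad h_f<h_j,\quad P_j\subseteq\mathrm{Sub}(u)\quad\Longrightarrow\quad u\text{ has passed }f.\tag{5}$$

**Lemma 7** *Suppose that $u$ is live and has not passed $f$. Then:*

*(a) $\mathrm{Sub}_{h_f}(u)\subseteq P_f$.*

*(b) Every subword of $u$ that ends in $b$ and has length at most $t_b(f)$ is a subword of $x_{<f}$.*

*Proof.* (a) This is clear for $f=N+1$. Otherwise, let $u$ be a prefix of $y\equiv_k x$. By Lemma 3, $y$ has a prefix $zx_f$ with $z\equiv_{h_f}x_{<f}$. This prefix has passed $f$, so $u$ is a prefix of $z$.

(b) By (a) we may assume $t_b(f)>h_f$. Let $w$ be a witness of $\ell(b,x_{\ge f})$, and let $j\le N+1$ be greatest with $w\mid x_{\ge j}$. Then $j\ge f$, and $b$ does not occur in $x_f\cdots x_{j-1}$.

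If $w$ is empty, then $h_j=k$. Otherwise $w$ starts with $x_j$ and $\ell(x_j,x_{>j})\le|w|-1$. In both cases $h_j\ge k-|w|=t_b(f)>h_f$. By (5), $u$ has not passed $j$. By (a), the subword in question occurs in $x_{<j}$. Since it ends in $b$, it occurs in $x_{<f}$. ■

**Lemma 8** *Let $u$ be live, with front $e$. Then:*

*(a) $u\equiv_{h_e}x_{<e}$ and $ux_{\ge e}\equiv_k x$.*

*(b) For $e\le j\le N$, we have $P_j\subseteq\mathrm{Sub}(u)$ if and only if $h_j\le h_e$ and $x_{<j}\equiv_{h_j}x_{<e}$. In that case, $j$ is the first $x_j$-position from $e$ on.*

*Proof.* (a) Let $wb\mid x_{<e}$ with $|wb|\le t_b(e)$, and let $i$ be the last $b$-position before $e$. By (3), $w\in P_i$. Since $i$ has been passed, $wb\mid u$. Together with Lemma 7(b), this shows that $u$ and $x_{<e}$ have the same subwords ending in $b$ of length at most $t_b(e)$, for every $b$. The two claims follow from the definition of $h_e$ and from Lemma 2.

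(b) If $P_j\subseteq\mathrm{Sub}(u)$, then $h_j\le h_e$ by (5). Whenever $h_j\le h_e$, part (a) shows that $P_j\subseteq\mathrm{Sub}(u)$ is equivalent to $P_j\subseteq\mathrm{Sub}(x_{<e})$, that is, to $x_{<j}\equiv_{h_j}x_{<e}$. The last claim follows from (4). ■

The next lemma says how much must be remembered about the subwords that end in a given letter.

**Lemma 9** *Let $u$ be live, with front $e$, and let $a\in\alpha(u)$. Then $u$ has passed some $a$-position. Let $i$ be the last of these, and let $d$ be the greatest integer such that $d\le h_i$ and $u^{(a)}\equiv_d x_{<i}$. Then:*

*(a) $i$ is the last $a$-position before $e$ or the first one from $e$ on.*

*(b) Let $z_0a$ be the shortest prefix of $u$ that has passed $i$, and write $u^{(a)}=z_0z_1$. Then*
$$d=\min\bigl(\{h_i\}\cup\{r(x_{<i},c):c\in\alpha(z_1)\}\bigr).$$
*In particular, for given $i$ there are at most $|\Sigma|+1$ possible values of $d$.*

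*(c) If $uv\equiv_k x$, then $d\ge k-1-\ell(a,v)$.*

*Proof.* Since $u$ is live, $a$ occurs in $x$. Let $f$ be the first $a$-position. If $h_f=0$, then $P_fa=\{a\}$, so $f$ has been passed. If $h_f\ge1$, it has been passed by Lemma 7(a), because $a\notin P_f$.

(a) All positions before $e$ have been passed, and Lemma 8(b) applies to any later position that has been passed.

(b) We have $P_i\subseteq\mathrm{Sub}(z_0)$, and $z_0$ has not passed $i$. By Lemma 7(a), $z_0\equiv_{h_i}x_{<i}$. Thus $u^{(a)}\equiv_{h_i}x_{<i}z_1$, and Property 1 applies.

(c) Write $z=u^{(a)}$ and $u=zaz'$. Put $h=k-1-\ell(a,z'v)$. Since $a\notin\alpha(z')$, we have $h\ge k-1-\ell(a,v)$. It suffices to prove $d\ge h$, and we may assume $h\ge0$. By Lemma 3 there is an $a$-position $j$ of $x$ with
$$h_j\ge h\quad\text{and}\quad x_{<j}\equiv_h z.$$
Choose the least such $j$.

Suppose that $u$ has not passed $j$. Then $h_j>h$, and Lemma 7(a) gives $\mathrm{Sub}_h(z)a\subseteq\mathrm{Sub}(x_{<j})$. So there is an $a$-position before $j$, and the last one, $j'$, satisfies
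$$\mathrm{Sub}_h(z)\subseteq\mathrm{Sub}_h(x_{<j'})\subseteq\mathrm{Sub}_h(x_{<j})=\mathrm{Sub}_h(z).$$
By (3), $h_{j'}\ge h_j-1\ge h$. This contradicts the choice of $j$. Hence $j$ has been passed, and $j\le i$.

If $j=i$, we are done. Let $j<i$. We have $P_i\subseteq\mathrm{Sub}(z)$. If $h_i\le h$, this would give $P_i\subseteq\mathrm{Sub}(x_{<j})$, against (4). Thus $h<h_i$, and
$$\mathrm{Sub}_h(z)=\mathrm{Sub}_h(x_{<j})\subseteq\mathrm{Sub}_h(x_{<i})\subseteq\mathrm{Sub}_h(z).$$
Therefore $d\ge h$. ■

We call $i$ the *anchor* of $a$, and we put $B_x(u,a)=\langle u^{(a)}\rangle_d=\langle x_{<i}\rangle_d$.

A word may be repeated many times after the last $a$. We now show that, on average over the anchors, only a bounded number of repetitions can be noticed at order $d$.

**Lemma 10** *There are integers $W_1,\dots,W_N\ge0$, with sum at most $2|\Sigma|N$, that have the following property. Let $u,a,i,d$ be as in Lemma 9, and let $u^{(a)}a\pi\kappa^j$ be a prefix of $u$, where $\kappa\ne\varepsilon$. Then*
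$$u^{(a)}a\pi\kappa^j\equiv_d x_{\le i}\,\pi\kappa^J\quad\text{for some }J\le W_i.$$

*Proof.* Put $\Psi_b(p)=2|x_{<p}|_b-t_b(p)$. By (2), $\Psi_b$ is nondecreasing. Its total increase is at most $2|x|_b$, because $t_b(1)\le k=t_b(N+1)$. For $i\le N$, let $f$ be the next $x_i$-position, or $N+1$ if there is none, and define
$$W_i=\sum_b\bigl(\Psi_b(f)-\Psi_b(i)\bigr).$$
Over the positions of one letter, these numbers telescope to at most $2N$. This gives the bound on their sum.

Let $y=x_{\le i}\pi$, so that $u^{(a)}a\pi\kappa^j\equiv_d y\kappa^j$. Let $\rho=\min\{r(y,c):c\in\alpha(\kappa)\}$, attained at the letter $b$. By Property 2, appending a copy of $\kappa$ raises this minimum by at least one. By Property 1,
$$y\kappa^j\equiv_d y\kappa^J\quad\text{for }J=\min\{j,\max\{0,d-\rho\}\}.$$
Let $\beta=|x_i\cdots x_{f-1}|_b$. By (2),
$$W_i\ge 2\beta+t_b(i)-t_b(f)\ge\beta.$$
So we may assume $J>\beta$.

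Let $w$ be a witness of $r(y,b)$. The word $wb^{\beta+1}$ is a subword of $y\kappa^j$ of length at most $\rho+J\le d$, and hence a subword of $u$. It is not a subword of $x_{<f}$, since $wb\nmid x_{\le i}$. As $u$ has not passed $f$, Lemma 7(b) gives $\rho+\beta\ge t_b(f)$. Finally $d\le h_i\le t_b(i)$, so
$$J\le d-\rho\le t_b(i)-t_b(f)+\beta\le W_i.\qquad ■$$

## 4 The number of states

### 4.1 Upper bound

For a sample $X\subseteq\Sigma^*$, write $u\sim_X u'$ if $u^{-1}[x]_k=u'^{-1}[x]_k$ for every $x\in X$.

**Theorem 11** *Let $G$ be a connected graph with edge set $\Sigma$ and cyclomatic number $\mu\ge2$. For every $k\ge1$ and every sample $X\subseteq\Sigma^*$ with $s$ words and size $n$, the walks of $G$ meet $O(ns^{\mu-2})$ classes of $\sim_X$. The constant depends only on $G$.*

*Proof.* We may assume that the words of $X$ are reduced. The words that are live for no $x\in X$ form at most one class. So let $u$ be a walk of length $M\ge1$ that is live for some $x$.

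A *certificate* of $u$ is a family of balls $(\langle u^{(a)}\rangle_{d_a})_{a\in\alpha(u)}$ in which $d_a$ is at least the order of $B_x(u,a)$ for every $x$ for which $u$ is live. Suppose that $u$ and $u'$ have a common certificate and that $uv\equiv_k x$. By Lemmas 9(c) and 2, $u'v\equiv_k uv$. By symmetry, $u\sim_X u'$. It is therefore enough to choose certificates from a set of size $O(ns^{\mu-2})$.

*Grouping the positions.* Call a position of $u$ *last* if its letter does not occur later. We also count $M+1$ as last. Let $q_0,\dots,q_M$ be the vertices visited by $u$. A last position $p\le M$ is *closing* if $q_{p-1}\in\{q_p,\dots,q_M\}$.

Build the subgraph traversed by $u$ backwards, starting from $q_M$. A position that is not last adds nothing. A closing position adds one edge. Any other last position $p\le M$ adds one edge and one vertex. So the subgraph traversed by a suffix of $u$ has cyclomatic number equal to the number of closing positions in that suffix. In particular, there are at most $\mu$ closing positions.

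If $p>1$ is last but not closing, then $q_{p-1}$ is not visited again, so $p-1$ is last too. The last positions therefore split into intervals, each of which begins at a closing position or at position 1 and has no further closing position.

Let $p_0$ be the second greatest closing position, or 1 if there are fewer than two. Divide the last positions into the following groups:

- the *tail*, which consists of those from $p_0$ on;
- at most $\mu-2$ *middle groups*, which are the remaining intervals that begin at a closing position;
- possibly an *initial group*, which is a remaining interval that begins at 1.

*Choosing the balls.* To a last position $p\le M$, assign a ball $B_x(u,u_p)$ of greatest order, over the $x$ for which $u$ is live. Call $\langle x_{<i}\rangle_{h_i}$, for $x\in X$ and $1\le i\le|x|+1$, a *sample ball*. There are at most $n$ sample balls, and by Lemma 8(a) one of them contains $u$. To $M+1$, assign one of greatest order that contains $u$. Each last position $p$ now has a ball around $u_{<p}$, of order at most $k$.

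In the tail and in each middle group, the *pivot* is the first position whose ball has the greatest order $d$ in the group. Raise the order to $d-1$ at the positions of the group before the pivot, and to $d$ at those after it. In the initial group, raise all orders to $k$. The resulting balls at the positions $p\le M$ form a certificate.

We count these certificates. At the cost of a constant factor, fix the sequence of letters at the last positions, their division into groups, and the pivots. This fixes the balls of the initial group. By the remarks after Definition 4, the ball of a pivot determines the earlier balls of its group. In a middle group it also determines the later ones, since the positions are consecutive.

*The tail has $O(n)$ possibilities.* This is clear if its pivot is $M+1$. Otherwise let $p$ be the pivot and $a=u_p$. The walk $u_{>p}$ lies in a connected graph with at most one cycle. It can repeat a vertex only by going round that cycle, and it cannot return to the cycle after leaving it. Thus
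$$u_{>p}=\pi\kappa^j\pi',$$
where the lengths of $\pi$, $\kappa$ and $\pi'$ are bounded in terms of $G$. After moving one copy of $\kappa$ into $\pi'$ if necessary, no last position lies in $\kappa^j$. Fix $\pi,\kappa,\pi'$, at the cost of another constant factor.

The balls of the tail are now determined by the pivot ball $\langle x_{<i}\rangle_d$ and by $\langle u^{(a)}a\pi\kappa^j\rangle_d$. By Lemmas 9(b) and 10, the number of such pairs is at most
$$(|\Sigma|+1)\sum_{x\in X}\sum_{i\le|x|}(W_i+1)=O(n).$$

*Given the tail, each middle group has $O(s)$ possibilities.* The ball at $M+1$ has order at least that of every sample ball containing $u$. So it determines which sample balls contain $u$. For each $x$ we thus know the set of positions $j$ with $u\equiv_{h_j}x_{<j}$.

Suppose that $u$ is live for $x$. By Lemma 8, its front $e$ is either $|x|+1$ or the greatest $x_e$-position in this set. That leaves at most $|\Sigma|+1$ values of $e$. For each of them, Lemma 9 leaves two anchors and $|\Sigma|+1$ orders for a given letter. Hence the pivot ball of a middle group has at most $2(|\Sigma|+1)^2s$ possible values.

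Multiplying over the groups gives $O(ns^{\mu-2})$ certificates. ■

### 4.2 Lower bound

Put $R(y)=\max_a r(y,a)$. By Property 2, $R(ya)=r(y,a)+1$ and $r(yy',a)\le r(y,a)+|y'|_a$.

**Lemma 12** *Let $yt\equiv_D y'$ and $R(y)+|t|<D$. Then $t$ is a suffix of $y'$. If moreover $y$ is a prefix of $y'$, then $y'=yt$.*

*Proof.* There is a word $w$ of length $R(y)$ that is a subword of $y$ and of no proper prefix of $y$. For $y=y_0a$, take a witness of $r(y_0,a)$ followed by $a$.

Write $y'=y''t'$, where $y''$ is the shortest prefix that contains $w$. Then $z\mid t$ if and only if $wz\mid yt$, and $z\mid t'$ if and only if $wz\mid y'$. Hence $t\equiv_{D-R(y)}t'$, and $t=t'$ by Property 3. If $y$ is a prefix of $y'$, then $y''=y$. ■

**Theorem 13** *Let $G$ be strongly connected with cyclomatic number $\mu\ge3$, and let $o$ be a vertex. Let $q,\lambda\ge1$ be integers with $(\mu-1)q\le2^\lambda$. There are $k=O(\lambda)$ and a set $X$ of $(\mu-1)q$ closed walks at $o$, each of length $O(\lambda)$, such that every DFA that agrees with $\bigcup_{x\in X}[x]_k$ on the closed walks at $o$ has at least $\lambda q^{\mu-1}$ states.*

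*Proof.* We build words with $\mu-1$ independent fields, and suffixes that each test one field and ignore the others.

Take an ear decomposition of $G$ [1]. This is a chain $H_1\subset\dots\subset H_\mu=G$ of strongly connected subgraphs. Here $H_1$ is a cycle through $o$, and $H_i$ arises by adding a path, possibly closed, whose ends are in $H_{i-1}$ and whose edges and inner vertices are new. Choose a closed walk $c_i$ at $o$ whose letters are exactly the edges of $H_i$ and which runs through the new path once. Then
$$\alpha(c_1)\subset\dots\subset\alpha(c_\mu)=\Sigma,$$
and for $i\ge2$ some letter $a_i\notin\alpha(c_{i-1})$ occurs exactly once in $c_i$. Let $C=\max_i|c_i|$. The facts about $R$ noted above give, for $i\ge2$,
$$R(yy'c_i)\le R(y)+|y'|_{a_i}+C.\tag{6}$$

The set $\{c_1c_2,c_2c_1\}^\lambda c_1^\lambda$ has $2^\lambda$ words, all of the same length $L$. Choose disjoint subsets $\Gamma_2,\dots,\Gamma_\mu$ of it, with $q$ words each. Put
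$$\Delta=L+(\mu+1)C,\qquad \eta_i=(i-2)\Delta,\qquad k=\eta_{\mu+1}+1,\qquad K_i=k-\eta_{i+1}.$$
For a tuple $\mathbf z=(z_\mu,\dots,z_2)$ of words of $\{c_1,c_2\}^*$, let
$$U(\mathbf z)=(c_2^{\eta_\mu}z_\mu c_\mu)\cdots(c_2^{\eta_3}z_3c_3)(c_2^{\eta_2}z_2c_2).$$
The bracket containing $z_j$ is *block $j$*. For $\gamma\in\Gamma_i$, let
$$v_\gamma=c_{i-1}^{\,k}\,c_\mu^{K_i}\,\gamma.$$
Let $x_\gamma$ be the word $U(\mathbf z)v_\gamma$ in which $z_i=\gamma$ and the other fields are empty. The set $X$ consists of these words. We claim that, for every $\mathbf z$ and every $\gamma\in\Gamma_i$,
$$U(\mathbf z)v_\gamma\in\bigcup_{x\in X}[x]_k\iff z_i=\gamma.\tag{7}$$

*The class of $U(\mathbf z)v_\gamma$ depends on $\mathbf z$ only through $z_i$.* The blocks $j<i$ use only letters of $c_{i-1}$, so $c_{i-1}^k$ absorbs them by Property 3. The word $v_\gamma$ contains every word of length $K_i$ as a subword, so $k-\ell(a,v_\gamma)\le\eta_{i+1}$ for all $a$. By Property 3, changing $z_j$ for $j>i$ does not change $U(\mathbf z)$ modulo $\equiv_{\eta_{i+1}}$. Lemma 2 finishes the argument. This proves the implication from right to left in (7).

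*If $U(\mathbf z)v_\gamma\equiv_k x_{\gamma'}$, then $\gamma'=\gamma$.* Write $U(\mathbf z)v_\gamma=y\gamma$. Since $\mu\ge3$, the letter $a_\mu$ occurs once in $U(\mathbf z)$, and hence $K_i$ times before the last copy of $c_\mu$ in $y$. By (6),
$$R(y)+|\gamma|\le K_i+C+L<k.$$
By Lemma 12, $\gamma$ is a suffix of $x_{\gamma'}$. As $|\gamma|=|\gamma'|$, they are equal.

*If $U(\mathbf z)v_\gamma\equiv_k x_\gamma$, then $z_i=\gamma$.* We may assume that the other fields are empty. Since $a_i\notin\alpha(c_{i-1})$, the duals of Property 2 and of (6) give
$$\ell(a_i,v_\gamma)\le\ell(a_i,c_\mu^{K_i}\gamma)\le K_i-1+C.$$
The last $a_i$ of $U(\mathbf z)$ lies in the final $c_i$ of block $i$. Let $c'=c_i^{(a_i)}$, and let $y$ consist of the blocks $j>i$ followed by $c_2^{\eta_i}$. Lemma 2 gives
$$y\gamma c'\equiv_D yz_ic',\qquad D=\eta_{i+1}-C=\eta_i+L+\mu C.$$
By (6), each block $j>i$ adds at most $C$ to $R$, and $c_2^{\eta_i}$ adds at most $\eta_i+C$. Thus $R(y)\le\eta_i+(\mu-1)C$. Since $|\gamma c'|<L+C$, Lemma 12 gives $z_i=\gamma$. This completes the proof of (7).

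Now consider the $\lambda q^{\mu-1}$ tuples in which $z_i\in\Gamma_i$ for $i\ge3$, and $z_2c_1^j\in\Gamma_2$ for some $0\le j<\lambda$. To each we associate the word $U(\mathbf z)$ without its final $c_2$.

Take two different tuples. Append to both last fields the power $c_1^j$ that completes the last field of the first. The tuples still differ in some field $i$, where the first now has a word $\gamma\in\Gamma_i$. By (7), the suffix $c_1^jc_2v_\gamma$ is accepted after the first associated word and rejected after the second. All the words involved are closed walks at $o$. Hence the associated words lead to distinct states. ■

### 4.3 The worst case for a sample

**Theorem 14** *Fix $m\ge2$ and $g\ge1$, and let $\nu=(m-1)m^{g-1}$. The constants below depend only on $m$ and $g$.*

1. *For every $k$ and every sample $S$ with $s$ words and size $n$, the product of the minimal DFAs of the classes $L_{g,k}(\{x\})$, $x\in S$, has $O(ns^{\nu-1})$ accessible states. The same bound therefore holds for $L_{g,k}(S)$ and for every Boolean combination of these classes.*
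2. *There is a constant $c$ such that, whenever $s\ge1$ and $n\ge cs\log(2s)$, there are a $k$ and a sample $S$ with at most $s$ words and size at most $n$ for which $L_{g,k}(S)$ needs $\Omega(ns^{\nu-1})$ states.*
3. *Over all $k$ and all samples of size at most $n$, the greatest number of states of the minimal DFA of $L_{g,k}(S)$ is $\Theta(n^\nu/\log^{\nu-1}n)$.*

Any $s$ distinct words have size $\Omega(s\log(2s))$, so part 2 covers the feasible range of $n$ and $s$ up to a constant factor.

*Proof.* 1. Let $X=\tau_g(S)$. If $y$ has a suffix $f$ of length $g-1$, then $\tau_g(yv)=\tau_g(y)\tau_g(fv)$. So the quotients of all the classes by $y$ are determined by its prefix and suffix of length $g-1$ and the $\sim_X$-class of $\tau_g(y)$. There are boundedly many shorter words. Apply Theorem 11 to the de Bruijn graph, for which $\mu=\nu+1$.

2. If $\nu=1$ or $s<\nu$, take $k=n$ and one word of length $n-1$. Its class is a singleton and needs $n$ states.

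Otherwise apply Theorem 13 to the de Bruijn graph, with $q=\lfloor s/\nu\rfloor$ and $\lambda=\lfloor n/(c's)\rfloor$. The map $\tau_g$ is a bijection from the words that begin and end with $o$ onto the closed walks at $o$. Let $S$ be the preimage of $X$. If $c'$ is large enough, $S$ has size at most $n$. If $c$ is large enough in terms of $c'$, then $\nu q\le2^\lambda$.

Start a DFA for $L_{g,k}(S)$ in the state reached by $o$, and let it read the last letter of each edge. It then agrees with $\bigcup_{x\in X}[x]_k$ on the closed walks at $o$. So it has at least $\lambda q^\nu=\Omega(ns^{\nu-1})$ states.

3. Every sample of size at most $n$ has $O(n/\log n)$ words, so part 1 gives the upper bound. Part 2, with $s$ a small enough multiple of $n/\log n$, gives the lower bound. ■

## 5 Learning algorithm

We keep $m$ and $g$ fixed, and count operations on integers of $O(\log n)$ bits at unit cost. The algorithm needs an automaton for each single class. Such automata were first built in [7]. Section 3 gives the following construction.

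**Proposition 15** *Over a fixed alphabet, a DFA for the class $[x]_k$ of a reduced word $x$ can be built in time $O(|x|+1)$.*

*Proof.* The *key* of a live word $u$ gives, for each $a\in\alpha(u)$, the anchor and the order of $B_x(u,a)$. Words with equal keys have equal quotients, by Lemmas 9(c) and 2. By Lemma 9(a) and (b), each front allows boundedly many keys. So there are $O(|x|+1)$ keys.

Tabulate the numbers $r(x_{<i},b)$ and $t_b(i)$, and the next occurrence of each letter from each position. Explore the keys starting from $\varepsilon$. With each key, keep the following data for one word $u$ that has it: the numbers $r(u,b)$, and for each $a$ the set of letters of $u$ after the prefix $z_0$ of Lemma 9(b). The passed $a$-positions are exactly those up to the anchor, so the key determines the front $e$. By Lemma 8(a), the state is final exactly when $e=|x|+1$.

Consider a letter $c$. If $e\le|x|$ and $c=x_e$, then $uc$ is live by Lemma 8(a). Otherwise $uc$ still has front $e$, so it is live if and only if $ucx_{\ge e}\equiv_k ux_{\ge e}$. By Lemma 2, this means $r(u,c)\ge t_c(e)$. If $uc$ is not live, the transition goes to a sink.

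If $uc$ is live, only the entry of $c$ in the key can change. A $c$-position $j\ge e$ has been passed by $uc$ exactly when $P_j\subseteq\mathrm{Sub}(u)$. By Lemma 8(b) there is at most one candidate, and Property 1 tests it from the tables. The new order comes from Lemma 9(b), and the new values of $r$ from Property 2. Each transition thus takes constant time. ■

> **Algorithm** Least Hypothesis Inference
>
> **Input:** $k\ge1$ and a sample $S\subseteq A^*$.
>
> **Output:** the minimal DFA of $L_{g,k}(S)$.
>
> **Method:**
>
> 1. For each $x\in S$, compute a reduced word congruent to $\tau_g(x)$ and build the DFA of Proposition 15.
> 2. Form its cascade product with $\tau_g$, as in [3], add the tests of the prefix and suffix of length $g-1$, and minimize. If $|x|<g-1$, use the minimal DFA of $\{x\}$ instead.
> 3. While more than one automaton remains, arrange the automata in pairs, and replace each pair by the accessible part of its product, accepting the union.
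> 4. Minimize the remaining automaton.

### 5.1 Examples of run

Let $g=1$, $k=2$ and $S=\{aba\}$. The word is reduced, and the exploration finds four keys.

| Word $u$ | Front $e$ | $(t_a(e),t_b(e))$ | $(r(u,a),r(u,b))$ | On $a$ | On $b$ |
|---|---|---|---|---|---|
| $\varepsilon$ | 1 | (0,1) | (0,0) | $a$ | sink |
| $a$ | 2 | (1,1) | (1,0) | $a$ | $ab$ |
| $ab$ | 3 | (1,2) | (1,1) | $aba$ | sink |
| $aba$ | 4 | (2,2) | (2,1) | $aba$ | sink |

The output accepts $a^+ba^+$. On the same input, $k$-PWTI accepts only $aba^+$.

The difference grows with $k$. From the single word $(ab)^k$, our algorithm obtains the language of all words over $\{a,b\}$ that contain every subword of length $k$. The $2^k$ words of $\{ab,ba\}^k$ belong to this language. No letter occurs more than $k$ times in them, so the $\equiv_k$-class of a prefix determines its numbers of $a$'s and $b$'s. The prefixes of different words therefore run through different sequences of classes. These words lie in different classes of the congruence used by $k$-PWTI, which consequently needs at least $2^k$ examples.

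### 5.2 Convergence and time complexity

#### 5.2.1 Convergence

Let the target be a union of classes of $\approx_{g,k}$. The output is always contained in the target, and equals it as soon as one word of each of its finitely many classes has appeared.

No learner whose hypotheses are always contained in the target can converge earlier. Indeed, $L_{g,k}(S)$ is itself a possible target, so it contains the hypothesis of any such learner on $S$.

#### 5.2.2 Time complexity

**Theorem 16** *The algorithm runs in time $O(ns^{\nu-1}\log^2n)$, for every $k$. For $k$-PWT languages over two letters, the time is $O(n\log^2n)$.*

*Proof.* We may assume $k\le n$, since from that value on the classes of the sample words are singletons. Over a fixed alphabet, a shortest congruent word can be computed in linear time, even when $k$ is part of the input [2]. A DFA with $Q$ states can be minimized in time $O(Q\log Q)$ [5]. Steps 1 and 2 therefore cost $O(n\log n)$.

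Step 3 has $\lceil\log_2s\rceil$ rounds. The automata of one round correspond to disjoint parts of $S$, so by Theorem 14(1) they have $O(ns^{\nu-1})$ states in total. Storing the pairs of states in a balanced search tree costs $O(\log n)$ per transition. Step 4 costs $O(ns^{\nu-1}\log n)$. ■

By Theorem 14(2), this is within a factor $O(\log^2n)$ of the worst-case size of the output.

## 6 Conclusions

Over a fixed alphabet, efficient inference of $k$-PWT languages does not require the order of first appearance. The smallest such language containing a sample has an automaton of polynomial size whatever the value of $k$, and the exact order is $ns^{m-2}$. Over two letters, forgetting the order costs only a constant factor in the worst-case number of states, and it can save exponentially many examples.

When subwords are taken over segments, the exponent is governed by the number of independent cycles of the de Bruijn graph. We have not tried to optimize the dependence of the constants on $m$ and $g$.
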